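\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SO}{\mathrm{SO}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Sharp Actuator Cost Gap for Riemannian Quintics in Tension on a Tumbling Rigid Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far Riemannian quintics in tension are from minimizing the actuator command of a rapidly tumbling rigid body. The maneuver time is fixed, the boundary angular velocities are $\omega\xi$ and $\omega\eta$ with $\omega\to\infty$, and the cost is the squared $L^2$ norm of the command. A maneuver of cost $O(\omega^2)$ is constructed for every inertia tensor. For every non-spherical body and almost every $(\xi,\eta)$ this order is optimal, whereas minimizing quintics in tension have cost of exact order $\omega^4$ under first-order actuator dynamics. The quartic lower bound holds for every motion whose covariant jerk is at most a small multiple of $\omega^2$ in $L^2$. For actuators of order $r$ and covariant energies of order at least $r+1$, the two rates become $\omega^2$ and $\omega^{2r+2}$.
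\end{abstract}

\section{Introduction}

Nominal trajectories of mechanical systems are often chosen to minimize an energy built from covariant derivatives. The squared covariant acceleration leads to Riemannian cubics \cite{NHP}, and higher derivatives lead to Riemannian polynomials of higher degree \cite{CSC,Zefran}. Camarinha and Goodman \cite{CG} recently obtained Riemannian quintics in tension from a generalized Sasaki metric on the second-order tangent bundle, and they have since constructed Sasaki metrics in every order \cite{CG2}. For a rigid body with first-order actuator dynamics, they propose the quintic energy as a proxy for the size of the actuator command. They note that the proxy is not exact, report a modest numerical gain over cubics, and expect it to be useful for aggressive boundary data. To our knowledge, no estimate of the loss incurred by the proxy is available.

The proxy and the actuator differentiate the torque in different frames. The proxy uses a parallel frame of the Levi--Civita connection, while the actuator is attached to the body. The two frames turn relative to each other at a rate comparable to the spin. A tumbling body can be stopped by a torque opposite to its angular momentum, as in the classical optimal braking of norm-invariant systems \cite{AFL}. This torque varies slowly in the parallel frame, but it oscillates rapidly in the body. One may therefore ask whether a tumble can be stopped by a torque that varies slowly in the body, and whether one torque can be slow in both frames.

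Several classical ideas bear on these questions. A torque along a principal axis preserves a quadratic integral of Euler's equations and reduces them to a forced pendulum. This belongs to Grammel's theory of the self-excited rigid body \cite{Leimanis,LivnehWie}; see also \cite{HolmMarsden}. Our construction uses these integrals. Our lower bound is an adiabatic invariance argument in the spirit of \cite{AKN}, although no averaging theorem is invoked. The observation that covariant energies are minimized by reparametrized geodesics for special boundary data appears in \cite{Zefran}, and the distinction between minimum jerk and minimum torque change is familiar in motor control \cite{Uno}. We know of no earlier comparison of the two costs at high spin.

In this work, we answer both questions for a fixed maneuver time and boundary velocities of size $\omega$. First, any two such states of any rigid body can be joined by a torque whose derivatives of every order are $O(\omega)$, so the command cost is $O(\omega^2)$ (Theorem~\ref{thm:pulses}). Second, for a non-spherical body and almost all boundary velocities, no motion is cheap for both the proxy and the actuator (Theorem~\ref{thm:tradeoff}). For such data and a first-order actuator, minimizing quintics in tension cost exactly of order $\omega^4$ and miss the optimum by a factor of order $\omega^2$. For an actuator of order $r$ and the corresponding higher-order energies, the factor is $\omega^{2r}$ (Theorem~\ref{thm:sharp}). For the problem of stopping a tumble, we then show that the lower bound also holds for cubics. With a first-order actuator and a suitable terminal attitude, it survives any choice of weights, and also the passage to any other fixed metric with fixed weights (Theorems~\ref{thm:tuning} and~\ref{thm:metric}). All costs refer to exact tracking of the nominal trajectory.

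\section{Covariant Energies and Actuator Costs}

\subsection{The Geometry of the Rigid Body}

Fix $T>0$ and $\J=\operatorname{diag}(J_1,J_2,J_3)$ with $0<J_1\le J_2\le J_3$. We write $|x|$ for the Euclidean norm on $\R^3$ and $\|x\|^2=x^T\J x$. The corresponding norms of functions are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\partial=d/dt$. A \emph{motion} is a curve $R\in H^2([0,T],\SO(3))$. Its body velocity $\Omega$ and torque $\tau$ are defined by
\begin{equation}\label{eq:euler}
\dot R=R\hat\Omega,\qquad \J\dot\Omega=\J\Omega\times\Omega+\tau .
\end{equation}
The motion is \emph{free} if $\tau=0$.

In body coordinates, the Levi--Civita connection of the left-invariant metric $\|\cdot\|$ is
\begin{equation}\label{eq:connection}
\nabla_xy=\J^{-1}(Nx\times y),\qquad N=\tfrac12(\operatorname{tr}\J)I-\J .
\end{equation}
Indeed, $\nabla_x$ is skew for this metric, and the identity $Nx\times y+x\times Ny=((\operatorname{tr}N)I-N)(x\times y)$ gives $\nabla_xy-\nabla_yx=x\times y$. Covariant differentiation along a motion is $D=\partial+\nabla_\Omega$, and a field $y$ is \emph{parallel} if $Dy=0$. The covariant acceleration and jerk are
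\[
a=D\Omega=\J^{-1}\tau,\qquad u=D^2\Omega .
\]

Let $P$ solve $\dot P=P\nabla_\Omega$ with $P(0)=I$. Then $P(t)$ is an isometry of $\|\cdot\|$ and $\partial(Py)=PDy$. We call $v=P\Omega$ the \emph{developed velocity}. It satisfies
\[
\partial^jv=PD^j\Omega,\qquad \|\partial^jv\|=\|D^j\Omega\| .
\]
Conversely, $R(0)$ and any $v\in H^1$ determine a unique motion through $\dot P=P\nabla_{P^{-1}v}$ and $\Omega=P^{-1}v$. The pair $(R,\Omega)$ depends continuously on $v$ in the uniform norm.

Free motions conserve $\Psi(\Omega)=(\|\Omega\|,|\J\Omega|)\in\R^2$. Along any motion, the two components change at rates at most $\|a\|$ and $|\tau|$. Hence
\begin{equation}\label{eq:psi}
|\Psi(\Omega(t))-\Psi(\Omega(0))|\le\sqrt{1+J_3}\int_0^t\|a\|\,ds .
\end{equation}
We call $\xi\ne0$ \emph{tumbling} if
\[
|\J\xi|^2/\|\xi\|^2\notin\{J_1,J_2,J_3\}.
\]
This excludes the eigenvectors of $\J$, which are the nonzero equilibria of the free equations, and the separatrices. If the body is not spherical, that is, if $J_1<J_3$, then the tumbling vectors form an open cone of full measure.

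\subsection{The Two Variational Problems}

We consider the boundary conditions
\begin{equation}\label{eq:bc}
(R,\Omega)(0)=(R_0,\omega\xi),\qquad (R,\Omega)(T)=(R_T,\omega\eta),
\end{equation}
where $\|\xi\|=1$, $\eta\in\R^3$ and $\omega\ge\max(1,1/T)$. The main lower bounds assume that
\begin{equation}\tag{G}\label{G}
\xi\text{ is tumbling}\quad\text{and}\quad\Psi(\eta)\ne\Psi(\xi).
\end{equation}
For a non-spherical body, \eqref{G} holds for almost every $(\xi,\eta)$. It also holds for $\eta=0$ and every tumbling $\xi$.

An actuator of order $r\ge1$ produces the torque from a command $M$ through $p(\partial)\tau=M$, where $p$ is a real polynomial of degree $r$. The model of \cite{CG} is
\begin{equation}\label{eq:first}
C\dot\tau+\tau=KM,\qquad C,K>0 .
\end{equation}
The \emph{actuator cost} of a motion is
\[
\A[R]=\int_0^T\|M\|^2\,dt,
\]
with $\A[R]=\infty$ if $\tau\notin H^r$. Let $\A^*$ be the infimum of $\A$ over the motions satisfying \eqref{eq:bc} whose actuator starts and ends at rest, meaning that $\partial^j\tau=0$ at both ends for $j<r$.

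Unless stated otherwise, constants are positive and depend only on $\J,T,p,\xi,\eta$. In particular, they are independent of $\omega,R_0,R_T$. The letter $c$ may change its value between occurrences. We write $X\asymp Y$ if $X/Y$ lies between two constants whenever $\omega$ exceeds a constant. The interpolation inequalities $\|\partial^ja\|_2\le\epsilon\|\partial^ra\|_2+c_\epsilon\|a\|_2$ for $j<r$, applied to $p(\partial)a=\J^{-1}M$, give
\begin{equation}\label{eq:elliptic}
\|\partial^ra\|_2\le c_p\big(\A[R]^{1/2}+\|a\|_2\big).
\end{equation}

A \emph{covariant energy of order} $k\ge1$ is a functional
\begin{equation}\label{eq:Ew}
E_w[R]=\sum_{j=0}^kw_j\|D^j\Omega\|_2^2=\sum_{j=0}^kw_j\|\partial^jv\|_2^2 ,
\end{equation}
where $w_j\ge0$ and $w_k>0$, and where we also require $w_0>0$ if $k\ge3$. The weights $(0,1)$ give Riemannian cubics. The weights $(\varepsilon_1^2,\varepsilon_2^2,1)$ give the jet-constrained Sasaki energy of \cite{CG} and its quintics in tension.

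By a \emph{minimizer} we mean a global minimizer of $E_w$ subject to \eqref{eq:bc}, in either of two problems. In the \emph{natural} problem there are no further conditions. In the \emph{clamped} problem, $D^j\Omega=0$ at both ends for $1\le j<k$. All theorems below hold for both problems. Clamped minimizers with $k\ge r+1$ belong to the class defining $\A^*$.

\begin{lemma}\label{lem:apriori}
Minimizers exist. Each satisfies $\|v\|_{H^k}\le c\,\omega$, where $c$ also depends on $w$.
\end{lemma}

\begin{proof}
Choose a smooth $f$ on $[0,T/3]$ equal to $1$ near $0$ and to $0$ near $T/3$. The developed velocity $\omega f\xi$ brings the body to rest along a geodesic. The same construction, run backward from $(R_T,\omega\eta)$, defines a motion on $[2T/3,T]$. Join the two rest attitudes by a rotation of angle at most $\pi$ about a fixed axis, with a fixed smooth time law that is constant near its ends. This competitor is admissible in both problems and has $E_w\le c\,\omega^2$.

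Every admissible motion satisfies $\|v\|_{H^k}^2\le c(E_w+\omega^2)$. For $k\le2$ this follows from $\|v(0)\|+\|v(T)\|\le c\,\omega$ and Poincar\'e's inequality. For $k\ge3$ it follows from $w_0,w_k>0$ by interpolation. A minimizing sequence therefore has a subsequence whose developed velocities converge weakly in $H^k$ and strongly in $C^{k-1}$. The boundary conditions pass to the limit, and $E_w$ is weakly lower semicontinuous.
\end{proof}

\section{Actuation at High Spin}

\subsection{The Optimal Order}

With $L=\J\Omega$, $\alpha_1=J_2^{-1}-J_3^{-1}$ and $\alpha_3=J_1^{-1}-J_2^{-1}$, equations \eqref{eq:euler} give
\begin{equation}\label{eq:L}
\begin{split}
\dot L_1&=-\alpha_1L_2L_3+\tau_1,\\
\dot L_2&=(\alpha_1+\alpha_3)L_1L_3+\tau_2,\\
\dot L_3&=-\alpha_3L_1L_2+\tau_3 .
\end{split}
\end{equation}
Cancelling the gyroscopic terms would take a torque of order $\omega^2$. Instead, we place a triaxial body on a separatrix, where these terms align the spin with the intermediate axis at no cost.

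\begin{theorem}\label{thm:pulses}
For every $\J$ and $T$, any two states $(R_0,\Omega_0)$ and $(R_T,\Omega_T)$ are joined by a smooth motion whose torque has compact support in $(0,T)$ and satisfies
\[
\|\partial^m\tau\|_\infty\le c_m\big(1+\|\Omega_0\|+\|\Omega_T\|\big),\qquad m=0,1,2,\dots
\]
Here $c_m$ depends only on $m$, $\J$ and $T$.
\end{theorem}

\begin{proof}
Put $h=T/13$. Fix a smooth $\beta\ge0$ with compact support in $(0,h)$ and integral $1$, and let $\chi(t)=1-\int_0^t\beta$. By the \emph{pulse} $z\in\R^3$ we mean the torque $\beta(t)z$ on $[0,h]$, with time measured from the start of the pulse. It changes $|L|$ by at most $|z|$.

We first stop the body within time $6h$. At most two pulses will be used, each with $|z|\le|L|$ at its start, so both satisfy $|z|\le2|\J\Omega_0|$.

Suppose $\alpha_3=0$. The pulse $-L_3e_3$ brings $L$ to the plane $L_3=0$, on which the gyroscopic terms vanish. The pulse $-L$ then stops the body. The case $\alpha_1=0$ follows by exchanging the indices $1$ and $3$. Assume from now on that $\alpha_1,\alpha_3>0$.

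\emph{Step 1: reaching a separatrix.} The function $G=\alpha_3L_1^2-\alpha_1L_3^2$ satisfies
\[
\dot G=2\alpha_3L_1\tau_1-2\alpha_1L_3\tau_3 .
\]
If $G=0$ initially, we skip this step. The form of \eqref{eq:L} is preserved by exchanging the indices $1$ and $3$, and by reversing the signs of the first and third components. We may thus assume that $L(0)$ lies in the open set $S=\{G>0,\ L_1>0\}$. On $S$ put $W=\sqrt{G/\alpha_3}$, so that $0<W\le L_1$, and let $W_0$ be its initial value.

Apply the pulse $-\lambda e_1$ with $0\le\lambda\le W_0$. If $\lambda=0$, then $G$ is conserved and $L(h)\in S$. Now suppose that $L(h)\in S$ for some $\lambda$. While $L\in S$ we have $\dot G\le0$. Going backward from $t=h$, we therefore keep $G\ge G(h)>0$, and the solution lies in $S$ on all of $[0,h]$. Consequently
\[
\dot W=-\lambda\beta\,L_1/W\le-\lambda\beta,
\]
which gives $0<W(h)\le W_0-\lambda$. Thus $L(h)\notin S$ for $\lambda=W_0$. Since $L(h)$ is continuous in $\lambda$, it lies on the boundary of $S$ for some $\lambda\in(0,W_0]$. For this pulse, $G(h)=0$.

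\emph{Step 2: reducing the spin to a constant.} Since $G=0$, there is a sign $\sigma=\pm1$ such that
\[
L=x\,\frac{(\sqrt{\alpha_1},\,0,\,\sigma\sqrt{\alpha_3})}{\sqrt{\alpha_1+\alpha_3}}+\sigma y\,e_2 .
\]
This plane is invariant under torques along $e_2$. With $\kappa=\sqrt{\alpha_1\alpha_3}$, equations \eqref{eq:L} become
\[
\dot x=-\kappa xy,\qquad \dot y=\kappa x^2+\sigma\tau_2 .
\]
Starting at $(x_0,y_0)$, the pulse $-\sigma y_0e_2$ gives
\[
y(t)=y_0\chi(t)+\kappa\int_0^tx^2\,ds\ \ge\ \min(y_0,0).
\]
Put $b=1/(\kappa h)$, and suppose that
\begin{equation}\label{eq:window}
|x_0|\,e^{\kappa h\max(-y_0,0)}\le b .
\end{equation}
Then $|x|\le b$ throughout the pulse, and $0\le y(h)\le\kappa hb^2=b$. The pulse therefore ends with $|L|\le\sqrt2\,b$.

We claim that \eqref{eq:window} holds either at once or after a free motion of duration $3h$. This is clear if $x=0$. Otherwise, with $\ell_0=|L|$ and time measured from the start of this step, the free motion is
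\[
|x|=\ell_0\operatorname{sech}\kappa\ell_0(t-t_0),\qquad y=\ell_0\tanh\kappa\ell_0(t-t_0)
\]
for some $t_0\in\R$. Note that $2\ell_0e^{-\kappa\ell_0h}\le b$ for every $\ell_0>0$. If $t_0\ge2h$, then at $t=0$ we have $|x|\le2\ell_0e^{-2\kappa\ell_0h}$ and $-y\le\ell_0$. If $t_0<2h$, then at $t=3h$ we have $|x|\le2\ell_0e^{-\kappa\ell_0h}$ and $y>0$. In both cases \eqref{eq:window} holds.

\emph{Step 3: stopping.} Let $\bar L$ be the free solution starting at the present momentum, and follow $L=\chi\bar L$ for a time $h$. The required torque is
\[
\tau=\dot\chi\,\bar L+(\chi-\chi^2)\,\bar L\times\J^{-1}\bar L .
\]
It vanishes near both ends of the interval. Since $|\bar L|\le\sqrt2\,b$, each of its derivatives is bounded independently of $\Omega_0$. The three steps take at most $h+4h+h$, and the body rests until $t=6h$.

Finally, for any $\J$, equations \eqref{eq:euler} are invariant under $(R,\Omega,\tau)(t)\mapsto(R,-\Omega,\tau)(T-t)$. Reversing a stopping motion for $(R_T,-\Omega_T)$ gives a motion on $[7h,T]$ from rest to $(R_T,\Omega_T)$. On $[6h,7h]$, join the rest attitudes by $R(6h)\exp\big((1-\chi(t-6h))\hat z\big)$ with $|z|\le\pi$. This piece has uniformly bounded torque derivatives of each order.
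\end{proof}

\begin{corollary}\label{cor:opt}
For every $\J$ and every actuator, $\A^*\le c\,\omega^2$. If $\Psi(\eta)\ne\Psi(\xi)$, then $\A^*\asymp\omega^2$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:pulses}. If the actuator starts at rest, then $\tau$ is the convolution of $M$ with a kernel that is bounded on $[0,T]$. Hence $\|a\|_2\le c\|M\|_2$, and \eqref{eq:psi} gives the lower bound.
\end{proof}

For a triaxial body the construction meets a separatrix exactly. It provides a nominal trajectory, and we make no claim about its open-loop robustness.

\subsection{Covariant Jerk and the Actuator Command}

We now show that a torque which is slow in both frames cannot change the integrals $\Psi$ of a tumbling body appreciably. The reason is that the two notions of a slowly varying field have no nonzero element in common.

\begin{lemma}\label{lem:poly}
Along a free motion with nonconstant $\Omega$, no nonzero parallel field $y(t)\in\R^3$ is polynomial in $t$ on an interval of positive length.
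\end{lemma}

\begin{proof}
Both $\Omega$ and $y$ extend analytically to $\R$, with constant norms. A polynomial $y$ is therefore constant, and \eqref{eq:connection} gives $N\Omega(t)\times y=0$ for all $t$. Suppose $y\ne0$. If $N$ is invertible, then $\Omega$ stays on a line through the origin. Since $\|\Omega\|$ is constant, so is $\Omega$.

The first two diagonal entries of $N$ are positive, so $N$ is singular only when $J_3=J_1+J_2$. In that case $(\Omega_1,\Omega_2)$ stays on a line through the origin, and \eqref{eq:euler} gives $\dot\Omega_1=-\Omega_2\Omega_3$ and $\dot\Omega_2=\Omega_1\Omega_3$. Hence
\[
0=\Omega_1\dot\Omega_2-\Omega_2\dot\Omega_1=\Omega_3(\Omega_1^2+\Omega_2^2).
\]
It follows that $\dot\Omega_1=\dot\Omega_2=0$, and $\Omega$ is again constant.
\end{proof}

\begin{lemma}\label{lem:local}
Let $Z$ be a compact set of tumbling vectors. There are $\delta_0,c_0>0$, depending only on $Z,\J,r$, with the following property. If a motion on $[0,1]$ has $\Omega(0)\in Z$, $a\in H^r$ and $\int_0^1\|a\|\,dt\le\delta_0$, then every parallel field $y$ along it satisfies
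\[
\|a\|_2\le c_0\big(\|a-y\|_2+\|\partial^ra\|_2\big),
\]
where the norms are taken on $[0,1]$.
\end{lemma}

\begin{proof}
Let $d(\cdot)$ be the $L^2$ distance to the space of $\R^3$-valued polynomials of degree less than $r$. We claim that, for suitable $\delta_0$ and $c$, all the parallel fields in question satisfy $\|y\|_2\le c\,d(y)$.

If not, there are motions with $\Omega_n(0)\in Z$ and $\int_0^1\|a_n\|\,dt\to0$, and unit parallel fields $y_n$ along them with $d(y_n)\to0$. Pass to a subsequence for which $\Omega_n(0)$ and $y_n(0)$ converge. The $\Omega_n$ are uniformly bounded by \eqref{eq:psi}. By Gr\"onwall's inequality, $\Omega_n$ converges uniformly to a free solution starting in $Z$, and $y_n$ to a unit parallel field $y$ along it. Then $d(y)=0$, which contradicts Lemma~\ref{lem:poly}.

Taylor's formula gives $d(a)\le\|\partial^ra\|_2$. Therefore
\[
\|a\|_2\le\|a-y\|_2+c\,d(y)\le(1+c)\|a-y\|_2+c\|\partial^ra\|_2 .\qedhere
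\]
\end{proof}

To apply this on the time scale of the tumble, divide $[0,T]$ into $\lceil\omega T\rceil$ equal \emph{cells}. Their length $\ell$ satisfies $\frac12\le\omega\ell\le1$. Let $\Pi$ replace a function by its mean on each cell.

\begin{proposition}\label{prop:key}
Assume \eqref{G}. There are constants $\delta$ and $c$ such that $\A[R]\ge c\,\omega^{2r+2}$ for every motion that satisfies \eqref{eq:bc} and
\begin{equation}\label{eq:slow}
\|\dot v-\Pi\dot v\|_2\le\delta\omega,\qquad \max_{\text{cells }I}\int_I\|a\|\,dt\le\delta\omega .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a\in H^r$. By \eqref{G}, there is $\rho>0$ such that the compact set
\[
Z_0=\{z:\ |\Psi(z)-\Psi(\xi)|\le\rho\}
\]
consists of tumbling vectors and does not contain $\eta$. Take $\delta_0,c_0$ from Lemma~\ref{lem:local} for $Z=\{sz:\frac12\le s\le1,\ z\in Z_0\}$, and let $\delta\le\delta_0$.

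Let $t^*$ be the first endpoint of a cell at which $\Omega/\omega\notin Z_0$. It exists and is positive, by \eqref{eq:bc}. For a cell $I=[t,t+\ell]\subset[0,t^*]$, consider the motion $s\mapsto R(t+\ell s)$ on $[0,1]$. Its initial velocity $\ell\Omega(t)$ lies in $Z$. Its acceleration is $\ell^2a$, whose $L^1$ norm is $\ell\int_I\|a\|\le\delta$. The field $y=P^{-1}\Pi\dot v$ is parallel on $I$, and $\|a-y\|=\|\dot v-\Pi\dot v\|$. Lemma~\ref{lem:local}, applied with $\ell^2y$ and scaled back, gives
\[
\|a\|_{L^2(I)}\le c_0\big(\|\dot v-\Pi\dot v\|_{L^2(I)}+\ell^r\|\partial^ra\|_{L^2(I)}\big).
\]
Summing the squares over these cells and using Minkowski's inequality, we obtain
\[
\|a\|_{L^2(0,t^*)}\le c_0\big(\delta\omega+\omega^{-r}\|\partial^ra\|_2\big).
\]
On the other hand, $\Psi(\Omega)$ changes by more than $\rho\omega$ on $[0,t^*]$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality, the left side is at least $\rho\omega/\sqrt{(1+J_3)T}$. Define $c_1$ by $2c_0c_1\sqrt{(1+J_3)T}=\rho$. If $\delta\le c_1$, then
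\[
\|\partial^ra\|_2\ge c_1\omega^{r+1}.
\]

Finally, \eqref{eq:slow} gives $\|\Pi\dot v\|_\infty\le\delta\omega/\ell\le2\delta\omega^2$, and hence $\|a\|_2\le(2\sqrt T+1)\delta\omega^{r+1}$. Decrease $\delta$ so that $c_p(2\sqrt T+1)\delta\le c_1/2$. Then \eqref{eq:elliptic} yields $\A[R]^{1/2}\ge c_1\omega^{r+1}/(2c_p)$.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
Assume \eqref{G}. There are constants $\theta,c,\omega_0$ such that, for $\omega\ge\omega_0$, every motion with $v\in H^2$ satisfying \eqref{eq:bc} obeys
\[
\|u\|_2\le\theta\omega^2\quad\Longrightarrow\quad\A[R]\ge c\,\omega^{2r+2}.
\]
In particular, for the actuator \eqref{eq:first} every such motion has
\[
\int_0^T\big(\|u\|^2+\|M\|^2\big)\,dt\ge\min(\theta^2,c)\,\omega^4 .
\]
\end{theorem}

\begin{proof}
Suppose $\|\ddot v\|_2=\|u\|_2\le\theta\omega^2$. Poincar\'e's inequality on each cell gives $\|\dot v-\Pi\dot v\|_2\le\ell\|\ddot v\|_2\le\theta\omega$. The mean of $\dot v$ over $[0,T]$ has norm at most $(1+\|\eta\|)\omega/T$, so
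\[
\|a\|_\infty=\|\dot v\|_\infty\le(1+\|\eta\|)\omega/T+\sqrt T\,\theta\omega^2 .
\]
Since $\ell\le1/\omega$, both conditions in \eqref{eq:slow} hold when $\theta$ is small and $\omega$ is large.
\end{proof}

By Lemma~\ref{lem:apriori} and Theorem~\ref{thm:pulses}, each of $\|u\|_2^2$ and $\|M\|_2^2$ can separately be made $O(\omega^2)$. Under \eqref{G}, achieving this for either one forces the other to be at least of order $\omega^4$. No minimality is assumed in Theorem~\ref{thm:tradeoff}, so it also covers approximate minimizers and other critical points with $\|u\|_2\le\theta\omega^2$.

\subsection{Cubics and Quintics in Tension}

We can now determine the exact order of the loss.

\begin{theorem}\label{thm:sharp}
Assume \eqref{G}, and fix a covariant energy $E_w$ of order $k\ge r+1$. For all $R_0,R_T$, every minimizer $R$ satisfies
\[
\A[R]\asymp\omega^{2r+2},\qquad \A[R]/\A^*\asymp\omega^{2r},
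\]
with constants that also depend on $w$. In particular, for the actuator \eqref{eq:first}, minimizing quintics in tension have $\A[R]\asymp\omega^4$, while $\A^*\asymp\omega^2$.
\end{theorem}

\begin{proof}
Since $k\ge2$, Lemma~\ref{lem:apriori} gives $\|u\|_2\le c\,\omega$. The lower bound follows from Theorem~\ref{thm:tradeoff}.

For the upper bound, use $\partial D^j\Omega=D^{j+1}\Omega-\nabla_\Omega D^j\Omega$. By induction, $\partial^ma-D^{m+1}\Omega$ is a polynomial of degree at most $m+1$ in $\Omega,D\Omega,\dots,D^m\Omega$. For $m\le r\le k-1$, Lemma~\ref{lem:apriori} bounds these arguments by $c\,\omega$ in the uniform norm, and it bounds $D^{m+1}\Omega$ by $c\,\omega$ in $L^2$. Hence $\|\partial^ma\|_2\le c\,\omega^{m+1}$ for $m\le r$, and $\A[R]\le c\,\omega^{2r+2}$. The ratio follows from Corollary~\ref{cor:opt}.
\end{proof}

One might hope to avoid the loss by tuning the tension to each maneuver. For the problem of stopping a tumble, the lower bound is uniform over all $\varepsilon_2$ and a wide range of $\varepsilon_1$. This includes the regime $\varepsilon_1\ll1$, $\varepsilon_2\propto1/C$ suggested in \cite{CG}.

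\begin{theorem}\label{thm:tuning}
Let $\xi$ be tumbling and $\eta=0$. There are constants $c,\omega_0$ such that, for $\omega\ge\omega_0$ and all $R_0,R_T$, the bound $\A[R]\ge c\,\omega^{2r+2}$ holds for every minimizing cubic, and for every minimizing quintic in tension with $0\le\varepsilon_1\le c\,\omega$ and arbitrary $\varepsilon_2\ge0$.
\end{theorem}

\begin{proof}
Since $v(0)=\omega\xi$ and $v(T)=0$, every admissible motion satisfies
\[
\|a\|_2^2=\omega^2/T+X,\qquad X=\|\dot v+\omega\xi/T\|_2^2 .
\]
Take $\delta$ from Proposition~\ref{prop:key}. Choose $T'<T$ and a smooth $f$, equal to $1$ near $0$ and to $0$ on $[T',T]$, with $\int_0^T\dot f^2\,dt\le1/T+\delta^2/2$. Follow $v=\omega f\xi$ until time $T'$, and then rotate to $R_T$ as in Lemma~\ref{lem:apriori}. For large $\omega$, this competitor has $X\le\delta^2\omega^2$, and both $\|\Omega\|_2^2$ and $\|u\|_2^2$ are at most $c_2\omega^2$. Every minimizing quintic therefore satisfies
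\[
\varepsilon_2^2X+\|u\|_2^2\le\varepsilon_2^2\delta^2\omega^2+c_2(1+\varepsilon_1^2)\omega^2 .
\]
Hence $X\le\delta^2\omega^2$ or $\|u\|_2^2\le c_2(1+\varepsilon_1^2)\omega^2$. A minimizing cubic satisfies the first alternative.

In the first case, $\|\dot v-\Pi\dot v\|_2\le\sqrt X\le\delta\omega$, because $\Pi$ is an orthogonal projection that fixes constants. Moreover, $\int_I\|a\|\le\sqrt\ell\,\|a\|_2=O(\sqrt\omega)$ on each cell. Proposition~\ref{prop:key} applies for large $\omega$. In the second case, $\|u\|_2\le\theta\omega^2$ once $\varepsilon_1/\omega$ is small and $\omega$ is large, and Theorem~\ref{thm:tradeoff} applies.
\end{proof}

In the worst case over terminal attitudes, the restriction on the weights can be dropped and the constant made explicit. One can also change the metric. For a smooth Riemannian metric $g$ on $\SO(3)$, not necessarily invariant, let $E_w^g$ be the energy \eqref{eq:Ew} formed with the norm and Levi--Civita connection of $g$. The dynamics \eqref{eq:euler} and the cost $\A$ are unchanged.

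For tumbling $\xi$, let $\nu$ be the infimum of $\|\dot\Omega\|$ along the free solution through $\xi$. This solution stays in a compact level set of $\Psi$ that contains no equilibrium, so $\nu>0$.

\begin{theorem}\label{thm:metric}
Consider the actuator \eqref{eq:first}. Let $\xi$ be tumbling, let $\eta=0$, and fix $R_0$. For every $g$, $w$ and $\omega$, there is an $R_T$ for which $E_w^g$ has a unique minimizer $R$, and the following hold.
\begin{enumerate}
\item If $g$ is the rigid body metric, then for every order, all weights and all $\omega$,
\[
\A[R]\ge\frac{J_1^2C^2\nu^2}{4K^2T}\,\omega^4 .
\]
\item For any fixed $g$ and $w$, $\ \liminf_{\omega\to\infty}\omega^{-4}\A[R]>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
First leave $R(T)$ free, and develop the velocity with respect to $g$. The remaining boundary conditions are affine in $v$, and $E_w^g$ is a strictly convex quadratic functional on the resulting affine space. It splits into identical scalar functionals in an orthonormal basis. Its unique minimizer is thus $v(t)=f(t)v(0)$, where $f$ is the scalar minimizer with $f(0)=1$ and $f(T)=0$. The function $f$ is independent of $\omega$, and it is smooth because it solves a linear equation with constant coefficients. Hence
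\[
R(t)=\gamma(s(t)),\qquad s(t)=\omega\int_0^tf,
\]
where $\gamma$ is the $g$-geodesic from $R_0$ with initial body velocity $\xi$. Put $R_T=R(T)$. Then $R$ is also the unique minimizer subject to \eqref{eq:bc}.

Let $\zeta(s)$ be the body velocity of $\gamma$. It is bounded, since $\SO(3)$ is compact. With $F=\zeta'+\nabla_\zeta\zeta$, we have
\[
a=\ddot s\,\zeta+\dot s^2F .
\]

Suppose that $F=0$ on $[0,\infty)$, as is the case for the rigid body metric. Then $\zeta$ is the free solution through $\xi$ on this half-line. Let $t_1\le T$ be the first zero of $f$. On $[0,t_1]$ we have $s\ge0$ and
\begin{equation}\label{eq:Mgeo}
K\J^{-1}M=(\ddot s+C\dddot s)\,\zeta+C\dot s\ddot s\,\zeta' .
\end{equation}
The two terms are orthogonal because $\|\zeta\|=1$. Thus $K\|M\|\ge J_1C\nu|\dot s\ddot s|$. Moreover,
\begin{equation}\label{eq:CS}
\int_0^{t_1}(\dot s\ddot s)^2\,dt\ge\frac1T\Big(\int_0^{t_1}\dot s\ddot s\,dt\Big)^2=\frac{\omega^4}{4T}.
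\end{equation}
This proves the first assertion, and the second in this case.

Suppose instead that $F(s_0)\ne0$ for some $s_0\ge0$. As $\omega\to\infty$, the motion reaches $s_0$ at a time tending to $0$, where $\dot s/\omega\to1$. Since $\ddot s=O(\omega)$, we get $\|a\|_\infty\ge\frac12\|F(s_0)\|\omega^2$ for large $\omega$. On the other hand, $\dot s(T)=0$ gives $a(T)=O(\omega)$. Solving \eqref{eq:first} backward from $T$ yields $\|a\|_\infty=O(\omega+\A[R]^{1/2})$, and the second assertion follows.
\end{proof}

\begin{remark}
Some hypothesis such as tumbling is needed in Theorem~\ref{thm:tradeoff}. If $\xi$ and $\eta$ lie along principal axes, the competitor of Lemma~\ref{lem:apriori} has $\A+\|u\|_2^2=O(\omega^2)$. This always happens for a spherical body, and we do not determine the actuator cost of its natural or clamped minimizers.

The gap does occur for a spherical body if a transverse initial acceleration is prescribed, as the formulation in \cite{CG} allows. Take the actuator \eqref{eq:first}, fixed tension parameters, $\eta=0$, $a(T)=0$, and $a(0)=\omega z$ for a fixed $z$ with $\xi\times z\ne0$. The proof of Lemma~\ref{lem:apriori}, with $\omega f(t)(\xi+tz)$ in place of $\omega f(t)\xi$, gives $\|v\|_{H^2}=O(\omega)$ for minimizing quintics. Hence $v/\omega$ and $\dot v/\omega$ are bounded and equicontinuous. It follows that $|\nabla_\Omega a|=\frac12|v\times\dot v|$ is $O(\omega^2)$ everywhere, and of exact order $\omega^2$ on a fixed initial interval. Since $K\J^{-1}M=a+Cu-C\nabla_\Omega a$, we obtain $\A\asymp\omega^4$. By contrast, reducing the initial torque linearly to zero on $[0,T/2]$ and then applying Theorem~\ref{thm:pulses} meets the same boundary conditions at cost $O(\omega^2)$.
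\end{remark}

\subsection{A Worked Example}

The quadrotor of \cite{CG} has $\J=\operatorname{diag}(0.082,0.0845,0.1377)$, so the preceding theorems apply to it. To indicate the speeds at which the gap appears, we compute the nearby case $J_1=J_2=\frac35J_3$ in closed form. The task is to stop the body from $\Omega_0=(q,0,q)$ using the actuator \eqref{eq:first}, with free terminal attitude. Write $L_0=\J\Omega_0$.

For an axisymmetric body, $\|\J\zeta\|$ and $\|\J\zeta'\|$ are constant along a free solution. In particular, $\J\zeta$ and $\J\zeta'$ are orthogonal for $\|\cdot\|$. By \eqref{eq:Mgeo} and \eqref{eq:CS}, the minimizer of any covariant energy has
\[
K^2\A\ge\frac{C^2}{4T}\|L_0\times\Omega_0\|^2=\frac{C^2}{4T}J_1(J_3-J_1)^2q^4 .
\]
Now use the two pulses from the axisymmetric case of Theorem~\ref{thm:pulses}, with $h=T/2$ and $\beta(t)=6t(h-t)/h^3$, which is regular enough for $r=1$. They stop the body with
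\[
K^2\A=(J_1^3+J_3^3)\,q^2\Big(\frac{12}{5T}+\frac{96C^2}{T^3}\Big).
\]
Take $C=0.75$, as in \cite{CG}, and $T=5$, both in seconds. The ratio of the first cost to the second is then at least $q^2/411$, with $q$ in radians per second. The two unoptimized pulses thus beat every minimizing cubic and quintic in tension for $q\ge21$, and do so by a factor of more than ten for $q\ge65$. This does not conflict with the simulations in \cite{CG}, which compare cubics and quintics with each other on a single maneuver.

\end{document}
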